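# Environment Design for Myopic Decision Makers Is Hard at Every Positive Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the complexity of *environment design*, in which a *principal* spends a budget on changing the rewards of a Markov decision process (MDP) in order to steer a biased *agent*. Yu and Ho [2022] proved this problem NP-hard by encoding a knapsack instance in the rewards and the budget. We give a simpler proof that needs no budget accounting. A myopic agent acts the same way whenever he returns to a state, so in a deterministic environment he can arrive at a goal exactly on a deadline only by never repeating a state. This is the Hamiltonian path problem. The same few lines give strong NP-hardness for every positive budget, even when the two parties have identical rewards in $\{-1,0,1\}$.

## 1 Introduction

We consider a principal who cannot act in a sequential environment herself, but can pay to change the rewards of the agent who does. For example, a platform might attach points to some of its links, hoping to guide a user who always clicks on whatever looks best at the moment. Yu and Ho [2022] formalize this problem for agents with time-related biases. Their main theorem (Theorem 2 of their paper) states that finding the best reward modification is NP-hard.

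The existing proofs treat the principal as a shopper: each change in the agent's behavior has a price and a value, and she must fill a knapsack. Such a proof has to determine these prices and then account for the budget in both directions of the reduction.

We use a different limitation of the principal. Her modification is attached to a state and an action, and it cannot vary over time. However much she spends, a myopic agent who comes back to a state will repeat what he did there. This fact alone makes her problem hard.

**Contributions.**

- We prove the theorem of Yu and Ho by letting the agent walk on the input graph (Theorem 1). The only external fact used is the NP-completeness of Hamiltonian path.
- With no further work, the proof gives strong NP-hardness and rules out every approximation ratio, even with aligned rewards and an arbitrarily large budget.
- Yu and Ho remark that their proof also covers action nudges. We recover this by a separate one-step argument (Proposition 2), which also proves their theorem with no convention on ties at all.

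### 1.1 Related Work

The closest works are three reductions from knapsack. Zhang and Parkes [2008] introduce the approach for policy teaching with a rational agent. Yu and Ho [2022] adapt it to a myopic agent on a chain of states. Ben-Porat *et al.* [2024] use a rational agent who is sent to a random item gadget. Theorem 1 takes a different route, while Proposition 2 is a stripped-down version of these reductions. Savas *et al.* [2020] reduce a traveling salesman problem to the design of stationary incentives for a myopic agent. In their setting the agent's type is unknown and the principal minimizes her payments.

Our proof draws on the known connection between stationary policies and Hamiltonicity [Filar and Krass, 1994; Feinberg, 2000], which also underlies hardness proofs by Savas *et al.* [2021] and Dibangoye *et al.* [2025]. Chatterjee and Doyen [2019] show that finding an optimal stationary plan in a weighted graph with a fixed horizon is NP-hard. These ideas are theirs, although we do not rely on their theorems. Our contribution is to observe that a myopic agent forces stationarity on the principal, so that prices can be dropped from the hardness proof. We are not aware of an earlier proof of the theorem along these lines.

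## 2 Problem Setting

We use the model of Yu and Ho [2022].

**Decision-making environment.** An environment has finite sets of states $S$ and actions $A$, transition probabilities $P(s'|s,a)$, an initial distribution $p_0$, and decision times $t=0,\dots,T$. Action $a$ in state $s$ yields $R^a(s,a)$ to the agent and $R^p(s,a)$ to the principal.

**Agent decision-making policy.** The agent gives weight $d(k)$ to a reward $k$ steps ahead, with $d(0)=1$. His perceived values at time $t$ satisfy

$$Q(s,a,t,k)=d(k)R^a(s,a)+\sum_{s'}P(s'|s,a)\max_{a'}Q(s',a',t,k+1),$$

where $Q=0$ if $t+k>T$. He plays $\pi(s,t)=\operatorname{argmax}_a Q(s,a,t,0)$. If $s_t$ denotes the state at time $t$, the principal's payoff is

$$U(\pi)=\mathbb E\Big[\sum_{t=0}^{T}R^p\big(s_t,\pi(s_t,t)\big)\Big].$$

Yu and Ho do not fix a tie-breaking rule in the statement of their theorem. In Theorem 1, argmax may be any selection rule that does not consult the clock, so that the same values in the same state produce the same choice. One example is the rule implicit in their proof, which prefers the tied action with the larger $R^p(s,a)$. Proposition 2 allows all rules.

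**Biased agent models.** The function $d$ can describe geometric discounting, limited lookahead, or present bias. Like the original proof, ours uses the *myopic* agent, who has $d(k)=0$ for $k\ge1$. For him $Q(s,a,t,0)=R^a(s,a)$, so his action depends only on the current state.

**Design space of the principal.** The principal has a budget $B$ and one of two tools.

- Reward function modification: she chooses real numbers $c(s,a)$, and the agent plans with $R^a+c$ in place of $R^a$.
- Action nudge: she chooses payments $c(s,a,t)\ge0$, and the agent maximizes $Q(s,a,t,0)+c(s,a,t)$, with $Q$ computed from the original rewards.

In both cases $\pi_c$ denotes the resulting policy. As usual, we prove hardness of deciding whether the principal can reach a given payoff. An optimal design, together with the policy it induces, answers this question.

## 3 Problem Formulations and Hardness

We state the results here and prove them in Appendix A.

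### 3.1 Reward function modification

With the first tool, the principal faces problem (3) of Yu and Ho:

$$\max_c\ U(\pi_c)\qquad\text{s.t.}\quad\sum_{s\in S}\sum_{a\in A}|c(s,a)|\le B. \tag{1}$$

**Theorem 1.** *Problem (1) is NP-hard. In fact, for every fixed $B>0$, it is NP-hard to distinguish optimal value $1$ from optimal value at most $0$, even when the agent is myopic, transitions are deterministic, and $R^a=R^p$ takes values in $\{-1,0,1\}$.*

In the reduction, the agent walks on a graph with $n$ vertices. The principal gains only if he first reaches the goal at time $n-1$. If he repeats a vertex on the way, he circles forever. She therefore gains only if he traces a Hamiltonian path.

**Discussion.** The knapsack proof of Yu and Ho has four steps. It encodes weights and values in two opposing reward functions. It finds the least cost of switching an action, over modifications of either sign. It resolves the tie that arises at that cost. Finally, it matches the budget and payoff with the capacity and value of the knapsack. The proof of Theorem 1 replaces these steps with the observation about repeated vertices. One direction works with any positive bonus, and the other never examines $c$ or the budget.

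The conclusion is also stronger. Knapsack admits a pseudo-polynomial algorithm and an approximation scheme. Theorem 1 excludes both for (1) unless $\mathrm P=\mathrm{NP}$, since its numbers are small and even reaching a positive payoff is hard. It also shows that the bias itself creates hardness. On the same instances, an unbiased agent ($d\equiv1$) already maximizes the principal's payoff, so $c=0$ would be optimal.

### 3.2 Action nudge

With the second tool, the budget holds in expectation. This is problem (5) of Yu and Ho:

$$\max_c\ U(\pi_c)\qquad\text{s.t.}\quad\mathbb E\Big[\sum_{t=0}^T c\big(s_t,\pi_c(s_t,t),t\big)\Big]\le B. \tag{2}$$

Nudges can vary over time, so a sufficiently rich principal can buy any policy, and her problem is then solved by backward induction. The same happens in (1) if she may dictate how ties are broken separately at each time, because $c=-R^a$ makes all actions tie. In these two variants, hardness has to come from the budget. A single decision is enough to show it.

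**Proposition 2.** *For every discounting function $d$ and every tie-breaking rule, including rules that depend on time, problems (1) and (2) are NP-hard with two actions and $T=0$.*

The proof keeps the random item of Ben-Porat *et al.* [2024]. It removes the transitions and makes each item's value equal to its price, so that the principal's payoff is bounded by what she spends. It is independent of the proof of Theorem 1.

## 4 Conclusion

Reward modification is NP-hard for an elementary reason: a myopic agent repeats himself, and no time-independent payment can prevent it. Neither a tight budget nor a conflict of interest is needed. Our instances rely on cycles and an exact deadline, and our inapproximability statement uses a negative reward. It would be interesting to know which approximation guarantees are possible when the two parties share a nonnegative reward function.

## References

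Omer Ben-Porat, Yishay Mansour, Michal Moshkovitz, and Boaz Taitler. Principal-agent reward shaping in MDPs. In *AAAI Conference on Artificial Intelligence*, 2024. arXiv:2401.00298.

Krishnendu Chatterjee and Laurent Doyen. Graph planning with expected finite horizon. In *ACM/IEEE Symposium on Logic in Computer Science*, 2019. arXiv:1802.03642.

Jilles Steeve Dibangoye, Thibaut Le Marre, Ocan Sankur, and François Schwarzentruber. On dynamic programming theory for leader-follower stochastic games. arXiv:2512.05667, 2025.

Eugene A. Feinberg. Constrained discounted Markov decision processes and Hamiltonian cycles. *Mathematics of Operations Research*, 25(1):130–140, 2000.

Jerzy A. Filar and Dmitry Krass. Hamiltonian cycles and Markov chains. *Mathematics of Operations Research*, 19(1):223–237, 1994.

Michael R. Garey and David S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979.

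Yagiz Savas, Vijay Gupta, and Ufuk Topcu. On the complexity of sequential incentive design. arXiv:2007.08548, 2020.

Yagiz Savas, Christos K. Verginis, Michael Hibbard, and Ufuk Topcu. On minimizing total discounted cost in MDPs subject to reachability constraints. arXiv:2103.09295, 2021.

Guanghui Yu and Chien-Ju Ho. Environment design for biased decision makers. In *International Joint Conference on Artificial Intelligence*, 2022.

Haoqi Zhang and David C. Parkes. Value-based policy teaching with active indirect elicitation. In *AAAI Conference on Artificial Intelligence*, 2008.

## A Omitted Proofs

### A.1 Proof of Theorem 1

*Proof.* Given a directed graph $G=(V,E)$ with $n$ vertices and distinct $x,z\in V$, it is NP-complete to decide whether some path from $x$ to $z$ visits every vertex exactly once [Garey and Johnson, 1979].

Let $S=V\cup\{\bot\}$, $A=V$ and $T=n-1$, and start a myopic agent at $x$. Action $v$ in state $u$ leads to $v$ if $(u,v)\in E$ and $u\ne z$, and to $\bot$ otherwise. Whatever the action, both parties receive $1$ in state $z$, $-1$ in state $\bot$, and $0$ elsewhere. This construction takes polynomial time. Since $z$ and $\bot$ always lead to $\bot$, the principal's payoff is $1$ if $s_T=z$ and at most $0$ otherwise.

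If $G$ has a Hamiltonian path from $x$ to $z$, set $c(u,v)=B/n$ on its arcs and $c=0$ elsewhere. This is within budget. The agent strictly prefers each arc of the path, so he follows it and $s_T=z$.

Conversely, suppose that $s_T=z$ under some $c$. Then $s_0,\dots,s_T$ is a walk in $G$ that meets $z$ only at its end. The agent is myopic, so each state determines the next. A repetition $s_i=s_j$ with $i<j$ would therefore give $s_{T-(j-i)}=s_T=z$, an earlier visit to $z$. Hence the $n$ vertices of the walk are distinct, and it is a Hamiltonian path. □

### A.2 Proof of Proposition 2

*Proof.* Given positive integers $w_1,\dots,w_n,K$, it is NP-complete to decide whether $w(I):=\sum_{i\in I}w_i$ equals $K$ for some $I\subseteq\{1,\dots,n\}$ [Garey and Johnson, 1979].

Let $T=0$ and omit the time index. Draw the state uniformly from $\{1,\dots,n\}$. For $a\in\{0,1\}$, set $R^a(i,a)=-aw_i$ and $R^p(i,a)=naw_i$. The budget is $K+\frac12$ in (1) and $(K+\frac12)/n$ in (2). In both problems, and for every $d$, the agent maximizes $R^a(i,a)+c(i,a)$. If he takes action $1$ exactly in the states of $I$, the principal's payoff is $w(I)$.

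For a feasible $c$, every $i\in I$ satisfies $w_i\le c(i,1)-c(i,0)$. The right side is at most $|c(i,1)|+|c(i,0)|$ in (1), and at most $c(i,1)$ in (2). Summing over $I$ gives $w(I)\le K+\frac12$ in either case. By integrality, a payoff of at least $K$ forces $w(I)=K$.

Conversely, if $w(I)=K$, set $c(i,1)=w_i+\frac1{2n}$ for $i\in I$ and $c=0$ elsewhere. This is feasible in both problems. The agent strictly prefers action $1$ on $I$ and action $0$ elsewhere, so the payoff is $K$. □
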